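# When Can a Royalty Be Chip-Neutral?

Claude

*Autonomous unpublished manuscript*

# A Square-Root Law of Dominance

**Abstract**

In *FTC v. Qualcomm*, the Ninth Circuit accepted that a royalty charged on all handsets alike is "chip-neutral." Yi (2026) shows that a flat per-handset surcharge is not. I ask whether any royalty could be. A royalty rule may be nonlinear, discriminatory, and contingent on every firm's prices and sales. It must be continuous and mildly regular, cannot depend on costs, and charges nothing to a rival that sells nothing. It is *neutral* if it acts on all chip makers, the licensor included, as a common per-unit tax would. Under quantity competition, with any demand and any number of rivals, a neutral rule can collect a positive royalty at given sales if and only if the square root of the licensor's sales is less than the sum of the square roots of its rivals' sales. The only neutral rule that charges a given flat rate when the licensor sells no chips comes from Pearson's planar random walk. In a class of smooth markets that also includes price competition with logit demand, a path version of the inequality is necessary and sufficient for a royalty to be collectible without ever handicapping a rival. Finally, under quantity competition and in Yi's duopoly, an explicit average of the handicap imposed by a dominant licensor depends on the royalty collected and not on the form of the contract.

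## 1. Introduction

Qualcomm sells modem chips, and it also collects a patent royalty on handsets built with its competitors' chips. The Federal Trade Commission alleged that Qualcomm's "No-License, No-Chips" policy added a surcharge to the fair, reasonable, and non-discriminatory (FRAND) rate, and that the surcharge worked as a tax on those competitors. Qualcomm replied that a charge on all handsets favors no chip, and the Ninth Circuit agreed.[1]

Yi (2026) identifies the mistake. A surcharge of $s$ per handset adds $s$ to a rival's marginal cost. It adds only $sD$ to Qualcomm's, where $D<1$ is the diversion ratio, because all that Qualcomm gives up on an extra sale is the surcharge on the rival sales it displaces. A flat surcharge therefore differs from the non-discriminatory tax it resembles.

That finding concerns one form of contract. A court designing a remedy, or a standards body interpreting the "ND" in FRAND, needs to know whether a better contract would remove the advantage. If some schedule of caps, discounts, and rebates puts the licensor and its rivals on equal terms, regulating the form of the license may be enough. If none does, the advantage is inseparable from being paid by one's competitors. This paper determines which is the case.

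The argument is simplest with one rival, Intel, and competition in quantities. Let $T(q_1,q_2)$ be the royalty on Intel-based handsets when Qualcomm sells $q_1$ chips and Intel sells $q_2$. An extra chip costs Intel $\partial_2T$ in royalties paid, and it costs Qualcomm $-\partial_1T$ in royalties forgone. If these burdens are always equal, $T$ does not change when both firms' sales fall by the same amount. Hence, whenever $q_1\ge q_2$,

$$T(q_1,q_2)=T(q_1-q_2,0)=0,$$

since nothing is owed when Intel sells nothing. The larger firm cannot collect a neutral royalty from the smaller.

With several rivals this argument breaks down, because each rival's bill can be tied to the sales of the others. Its conclusion fails too: a licensor with more than half of the market can sometimes collect a neutral royalty. The exact boundary, under quantity competition and for every demand system, is

$$\sqrt{q_1}=\sqrt{q_2}+\cdots+\sqrt{q_n}.$$

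When the left side is at least the right side, every neutral rule collects zero. A single explicit neutral rule collects a positive amount everywhere else. The central result, Proposition 2, extends this boundary to a class of smooth markets that covers both quantity competition and logit price competition. There it separates the market positions at which a royalty can be collected without ever handicapping a rival from those at which it cannot.

The closest earlier work, apart from Yi (2026) and the account of the case by Shapiro and Waehrer (2023), concerns access pricing. The role of diversion in an integrated supplier's opportunity cost appears in Armstrong, Doyle, and Vickers (1996) and Chen (2001). Baumol, Ordover, and Willig (1997) argue that the efficient component pricing rule is what a level playing field requires, and Swanson and Baumol (2005) propose it as the test of non-discriminatory licensing. That rule uses the licensor's cost and compares margins at given prices. I study rules that do not use costs, and I compare incentives to sell. Fjell, Foros, and Pal (2010) show that dividing a fixed sum among firms in proportion to realized output can neutralize an incumbent's artificial advantage. Their total payment stays fixed as the market shrinks, so it falls outside the running royalties considered here. Tying one firm's bill to other firms' conduct is the idea behind yardstick competition (Shleifer 1985), and the obstacle it meets is budget balance, as in Holmström (1982). I know of no earlier characterization of when a neutral running royalty exists.

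The proofs borrow from two parts of mathematics. The impossibility argument is an energy estimate of the kind used to bound propagation in hyperbolic equations (Friedrichs 1954; Joly, Métivier, and Rauch 2005). Under quantity competition, the neutrality equations have the characteristic polynomial $\sum_i\prod_{k\ne i}\xi_k$. Szegő (1933) established positivity properties of its reciprocal using Bessel functions, and Scott and Sokal (2014) generalize them. The positivity of the rule in Section 5 is a relative of Szegő's theorem, although the proof given here is elementary.

Section 2 presents the model. Section 3 treats Yi's duopoly and shows that the royalty collected fixes the average handicap (Proposition 1). Section 4 states the square-root law (Proposition 2) and turns it into market-share tests (Corollaries 1 and 2). Sections 5 and 6 assume quantity competition. The former constructs exactly neutral rules and bounds their revenue for any number of rivals (Propositions 3 and 4). The latter measures the handicap that a dominant licensor must impose (Proposition 5). Section 7 discusses implications and limits. Proofs are collected in the Appendix.

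[1] *FTC v. Qualcomm Inc.*, 969 F.3d 974, 1002–03 (9th Cir. 2020), reversing 411 F. Supp. 3d 658 (N.D. Cal. 2019).

## 2. The Model

Qualcomm is firm 1, and its $m=n-1\ge1$ rivals are firms $j=2,\dots,n$. The index $i$ runs over all firms and $j$ over rivals. The firms simultaneously choose actions $x_i\ge0$, which determine sales $q^i(x)$ and all-in (royalty-inclusive) prices $p^i(x)$. I call a vector $x$ with positive coordinates a *position*, and I write $\partial_i$ for $\partial/\partial x_i$.

*Smooth Own Effect.* Sales are smooth on the closed orthant $\mathbb R^n_+$, and a higher action raises a firm's own sales:

$$\alpha_i(x)\equiv\partial_iq^i(x)>0.\tag{A1}$$

*Withdrawal.* A firm that chooses zero sells nothing:

$$q^i(x)=0\quad\text{when }x_i=0.\tag{A2}$$

Quantity competition satisfies (A1) and (A2) for any inverse demand system, with $x_i=q_i$ and $\alpha_i=1$. Price competition with logit demand satisfies them with

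$$x_i=e^{a_i-p_i},\qquad q^i=\frac{x_i}{1+\sum_kx_k}.\tag{Eq 2.1}$$

So does any finite mixture of logit demands with a common price coefficient. Price competition with linear demand does not, because each firm's choke price depends on the other prices. Section 3 handles that case for one rival.

A *royalty rule* specifies the payment $T_j(x)$ on handsets carrying rival $j$'s chips. Qualcomm receives $R=\sum_jT_j$. As in Yi (2026), any royalty on Qualcomm's own chips is part of its all-in price, and handset makers enter only through demand. Profits are

$$\pi^1=(p^1-c_1)q^1+R,\qquad\pi^j=(p^j-c_j)q^j-T_j.\tag{Eq 2.2}$$

One can read $T$ as the whole royalty or, after including FRAND payments in revenue, as the surcharge. Every rule is required to satisfy two conditions.

*No Sales, No Royalty.*

$$T_j(x)=0\quad\text{when }x_j=0.\tag{A3}$$

*Regularity.* Each $T_j$ is continuous on $\mathbb R^n_+$, and

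$$\text{the weak derivatives }\partial_jT_j\text{ and }\partial_1R\text{ are integrable on bounded sets.}\tag{A4}$$

Rules may be tailored to demand and may differ across rivals. They may contain caps, volume discounts, market-share terms, and negative payments. They may not depend on the costs $c_i$, which a court does not observe and which change over the life of a license.

Define each firm's *equivalent tax* as the royalty it pays, or forgoes, per extra chip it sells:

$$\tau_j=\frac{\partial_jT_j}{\alpha_j},\qquad\tau_1=-\frac{\partial_1R}{\alpha_1}.\tag{Eq 2.3}$$

Write $MR_i=\partial_i(p^iq^i)/\alpha_i$ for marginal revenue. Wherever the derivatives exist, the first-order conditions are

$$MR_i(x)=c_i+\tau_i(x).\tag{Eq 2.4}$$

These are the conditions that would hold if the government levied a per-unit tax $\tau_i$ on firm $i$. Rival $j$'s *handicap* is

$$h_j=\tau_j-\tau_1.$$

A rule is *neutral* if every $h_j$ is zero almost everywhere. This formalizes the premise of Qualcomm's defense, that the royalty works like a non-discriminatory tax.

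The handicap has a direct meaning in two standard cases. Under homogeneous-product quantity competition with inverse demand $P$, (Eq 2.4) gives $q_1-q_j=(c_j+h_j-c_1)/|P'|$. Thus $h_j$ is the cost advantage that rival $j$ needs in order to sell as much as Qualcomm. Under Yi's linear demand, $h_2$ is proportional to the change in the gap between the two all-in prices, so neutrality coincides with his price neutrality.

The results are stated in terms of positions. When the second-order conditions hold, in the sense that $MR_i-\tau_i$ decreases in $x_i$, each position is an equilibrium for the costs that solve (Eq 2.4). I place no restriction on costs. Requiring neutrality on a set of positions then means requiring it for all costs that lead the market there.

## 3. Benchmark: One Rival

This section uses Yi's price-setting duopoly in place of (A1)–(A4). Demands $q^i(p_1,p_2)$ are smooth wherever both are nonnegative. With subscripts denoting price derivatives, $q^i_i<0$, and the diversion ratio is $D=-q^2_1/q^1_1<1$. The rule $T(p_1,p_2)$ is continuously differentiable there and vanishes when $q^2=0$. The equivalent taxes are $\tau_1=-(\partial T/\partial p_1)/q^1_1$ and $\tau_2=(\partial T/\partial p_2)/q^2_2$.

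Starting from prices $p$ at which both firms sell, raise both prices at the rates

$$\frac{dp_i}{d\ell}=-\frac1{q^i_i},\tag{Eq 3.1}$$

so that the two increases have equal direct effects on sales. Say that Qualcomm *outlasts* Intel at $p$ if this path reaches $q^2=0$ at a finite $\ell$, with $q^1\ge0$ throughout.

**Proposition 1 (The Royalty Fixes the Average Handicap).** *In this duopoly, suppose Qualcomm outlasts Intel at $p$. Let a bar denote the average along the path (Eq 3.1) up to Intel's exit. Every rule satisfies*

$$\bar h_2=(1-\bar D)\,\frac{T(p)}{q^2(p)}.$$

For a flat surcharge, the identity reduces to $h_2=(1-D)s$. The proposition says that this formula holds on average for every rule, with the royalty per Intel-based handset in place of $s$.

Consider the linear demand $q^i=B[a_i-p_i+dp_{3-i}]$, with $0<d<1$. The path is a uniform price increase, and Qualcomm outlasts Intel exactly when $q^1\ge q^2$. In an interior equilibrium, taxes $(\tau_1,\tau_2)$ raise $p_i$ by $(2\tau_i+d\tau_{3-i})/(4-d^2)$. They therefore raise $p_2-p_1$ by $h_2/(2+d)$. The average of this quantity along the path is

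$$\frac{1-d}{2+d}\cdot\frac{T(p)}{q^2(p)}.$$

This is the effect that Yi's Proposition 9 gives for a flat surcharge of $T(p)/q^2(p)$. Redesigning the contract can shift the distortion from one cost level to another, but it leaves this average unchanged.

## 4. The Square-Root Law

I now return to the model of Section 2. The first task is to find the counterpart of outlasting when there are several rivals.

A heuristic suggests the answer. Under quantity competition, suppose rival $j$ pays a fixed share $\lambda_j$ of the total $R$, and every firm's equivalent tax is one dollar. Then $R$ must fall by one dollar with each Qualcomm chip and rise by $1/\lambda_j$ dollars with each of rival $j$'s chips. So $R=\sum_jq_j/\lambda_j-q_1$. This expression is positive for every choice of shares exactly when $(\sum_j\sqrt{q_j})^2>q_1$. The calculation ignores (A3) and variable shares, but it identifies the right comparison.

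**Definition.** A *matching path* to a position $x$ is a piecewise continuously differentiable curve $(u,\gamma_2(u),\dots,\gamma_n(u))$, $0\le u\le x_1$, that ends at $x$ and satisfies $\gamma_j>0$, $\gamma_j'>0$, and

$$\sum_j\sqrt{\alpha_j\,\gamma_j'}>\sqrt{\alpha_1}.\tag{Eq 4.1}$$

The $\alpha_i$ are evaluated along the curve, and the inequalities apply to both one-sided derivatives. Qualcomm is *dominant* at $x$ if there is no matching path to $x$.

A matching path begins with Qualcomm out of the chip market. As Qualcomm expands, the rivals expand too, and the square roots of their direct sales gains add up to more than the square root of Qualcomm's. The definition involves neither costs nor the royalty rule.

**Proposition 2 (Square-Root Law).** *Assume (A1) and (A2), and fix a position $x^\ast$.*

*(i) Suppose Qualcomm is dominant at $x^\ast$. If a rule satisfying (A3) and (A4) has $\sum_jT_jh_j\le0$ at almost every position $x\le x^\ast$ at which Qualcomm is dominant, then $T_j(x^\ast)=0$ for every $j$.*

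*(ii) Suppose Qualcomm is not dominant at $x^\ast$. Then there is a twice continuously differentiable rule satisfying (A3) such that, for every $j$, $T_j\ge0$ and $h_j\le0$ everywhere, and $T_j(x^\ast)>0$.*

*Hence a rule with nonnegative payments that never handicaps a rival can collect a positive royalty at $x^\ast$ if and only if Qualcomm is not dominant at $x^\ast$.*

The hypothesis of part (i) is much weaker than neutrality. It restricts only the payment-weighted sum of the handicaps, and only where Qualcomm is dominant. A dominant licensor that collects anything therefore imposes a positive payment-weighted handicap on a set of dominant positions of positive measure. Subsidizing some rivals at the expense of others does not avoid this.

Part (ii) shows that the boundary is exact. The rule constructed there has bounded support. Small multiples of it preserve the second-order conditions whenever $\partial_iMR_i$ is negative and bounded away from zero on bounded sets of positions.

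In the two leading cases, dominance can be checked from familiar data.

**Corollary 1 (Quantity Competition).** *Under quantity competition, whatever the demand system, Qualcomm is dominant if and only if*

$$\sqrt{q_1}\ge\sum_j\sqrt{q_j}.$$

*In particular, it is dominant whenever its share of chip sales is at least $m/(m+1)$.*

**Corollary 2 (Logit Price Competition).** *Under price competition with demand (Eq 2.1), let $\sigma$ be Qualcomm's share of chip sales and $D$ its aggregate diversion ratio to rival chips. Qualcomm is dominant if*

$$1-\sigma\le\frac{m}{(m+1)\sum_{k=0}^{m-1}(1-D)^{-k}}.$$

*The condition is also necessary when the rivals have equal sales.*

With one rival, both thresholds are a share of one-half. The Ninth Circuit's opinion reports that Qualcomm held over 90% of the CDMA modem-chip market. Such a share implies dominance against as many as nine rivals under quantity competition. Under logit price competition with an illustrative diversion ratio of one-half, it implies dominance against as many as three.

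## 5. Exactly Neutral Royalties

The rule in Proposition 2(ii) may favor the rivals. Under quantity competition, exact neutrality is attainable on the same set of positions, and one rule serves for all of them.

Given the rivals' sales, take a walk in the plane with one step for each rival. Step $j$ has length $\sqrt{q_j}$, and the directions are independent and uniform. This is the random walk of Pearson (1905). Let $Z$ be its endpoint.

Fix $s>0$ and an integer $k\ge0$. Put $f(v)=sv^k$ for $v>0$ and $f(v)=0$ otherwise. The *random-walk rule* is

$$\tau(q)=\mathbb E\,f\big(|Z|^2-q_1\big),\qquad T_j(q)=\int_0^{q_j}\tau(q_1,\dots,q_{j-1},b,q_{j+1},\dots,q_n)\,db.\tag{Eq 5.1}$$

**Proposition 3 (Existence of a Neutral Royalty).** *Under quantity competition, the random-walk rule satisfies (A3) and (A4), has nonnegative payments, and is neutral, with common equivalent tax $\tau$. It collects*

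$$R(q)=\frac{s}{k+1}\,\mathbb E\Big[\big(|Z|^2-q_1\big)_+^{k+1}\Big],$$

*which is positive exactly when $\sqrt{q_1}<\sum_j\sqrt{q_j}$. Every neutral rule collects zero at all other positions.*

The leading case is $k=0$.[2] The rule then charges the flat rate $s$ when Qualcomm sells no chips. In general, each firm's equivalent tax is $s$ times the probability that the walk ends farther than $\sqrt{q_1}$ from its start. Four cases are easy to compute.

- With one rival, $T_2=s(q_2-q_1)_+$.
- With two rivals, if $\sqrt{q_1},\sqrt{q_2},\sqrt{q_3}$ are the sides of a triangle, then $\tau=s(1-\theta/\pi)$, where $\theta$ is the angle opposite $\sqrt{q_1}$.
- With $n\ge3$ firms of equal size, $\tau=s(1-1/n)$. This follows from Rayleigh's theorem that a walk of $m\ge2$ unit steps ends inside the unit circle with probability $1/(m+1)$ (see Bernardi 2013).
- As the rivals become small with total sales $Y$ fixed, the central limit theorem gives $\tau\to se^{-q_1/Y}$.

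The last case might seem to offer a way out. A licensor with any share below one escapes dominance if its rivals are fragmented enough. The next result shows how little revenue this yields.

Write $y=(q_2,\dots,q_n)$ and $Y(y)=\sum_jy_j$.

**Proposition 4 (Uniqueness and a Revenue Ceiling).** *Assume quantity competition, and consider neutral rules satisfying (A3) and (A4).*

*(i) Such a rule is determined by the total $R(0,y)$ that it collects when Qualcomm sells no chips. In particular, the random-walk rule with $k=0$ is the only one with $R(0,y)=sY(y)$.*

*(ii) Suppose $R(0,z)\le sY(z)$ for all $z$. Fix a position $(q_1,y)$ and put $a=q_1/Y(y)$. For any number of rivals,*

$$\frac{\int_{0\le z\le y}Y(y-z)\,R(q_1,z)\,dz}{\int_{0\le z\le y}Y(y-z)\,Y(z)\,dz}\le s\,(a+3)\,e^{-a}.$$

The left side is a weighted average royalty per rival handset, taken over rival sales up to $y$. At a 90% share, $a=9$ and the bound is below $0.0015s$. To average one dollar per handset there, a neutral rule would have to charge more than 650 dollars per handset at some sales vector with Qualcomm absent.

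[2] For $k=0$, profits need not be concave, and I do not claim that a pure-strategy equilibrium exists for all costs. For $k\ge3$, the derivatives $\partial_i\tau$ are bounded on bounded sets. On a bounded range of outputs where $\partial_iMR_i$ is negative and bounded away from zero, the second-order conditions then hold for small $s$.

## 6. The Size of the Handicap

Proposition 2 says that a dominant licensor must handicap its rivals somewhere. Under quantity competition, the amount can be computed. For any $L>0$, let

$$\Omega=\{q\in\mathbb R^n_+:\ mY<q_1<L\}.$$

On this set Qualcomm's share exceeds $m/(m+1)$ and its sales are below $L$. Let $h=\frac1m\sum_jh_j$ be the mean handicap across rivals.

**Proposition 5 (Equivalence of Royalty Rules).** *Under quantity competition, every rule satisfying (A3) and (A4) obeys*

$$\frac{\int_\Omega(L-q_1)\,h\,dq}{\int_\Omega(L-q_1)\,dq}=\frac{\int_\Omega R\,dq}{\int_\Omega Y\,dq}.$$

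The left side is an average handicap, with weights that depend on neither the rule nor demand. The right side is the average royalty per rival handset. Each dollar of royalty per handset thus gives Qualcomm, on average, a one-dollar cost advantage.

A flat royalty has a constant handicap. Among all rules that raise the same average revenue on $\Omega$, it therefore minimizes the worst-case value of $h$. In this sense, no redesign improves on the per-handset contract that Yi criticizes, short of collecting less.

## 7. Concluding remarks

The chip-neutrality defense supposes that a licensor can be paid by its competitors and still compete with them on equal terms. Within the model, that is impossible once the licensor is dominant. Under quantity competition it is possible at every other position. The defense is therefore weakest at the high market shares typical of monopolization cases.

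The results apply to a FRAND royalty as well as to a surcharge, so a handicap alone cannot separate lawful from unlawful licensing. Propositions 1 and 5 direct attention to the level of the royalty. They also limit what a remedy can achieve. To remove a dominant licensor's advantage while still paying it, a remedy must step outside the model. It could use audited costs, replace running royalties with payments owed regardless of sales, or separate the licensing business from the chip business.

Four limits should be kept in view. First, the results concern a range of positions, and a rule can be tuned to have no handicap at one known position. Second, neutrality is not a welfare criterion, and I have not ranked rules by welfare. Third, handset makers are not strategic here, so the analysis does not cover ad-valorem royalties on handset makers with market power. Fourth, for price competition with several rivals, the characterization requires (A1) and (A2) and concerns rules that never handicap a rival. Whether *exactly* neutral rules with nonnegative payments reach every non-dominant position in that setting remains open.

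**References**

**Armstrong, Mark, Chris Doyle, and John Vickers.** 1996. "The Access Pricing Problem: A Synthesis." *Journal of Industrial Economics* 44(2): 131–150.

**Baumol, William J., Janusz A. Ordover, and Robert D. Willig.** 1997. "Parity Pricing and Its Critics: A Necessary Condition for Efficiency in the Provision of Bottleneck Services to Competitors." *Yale Journal on Regulation* 14(1): 145–163.

**Bernardi, Olivier.** 2013. "A Short Proof of Rayleigh's Theorem with Extensions." *American Mathematical Monthly* 120(4): 362–364.

**Chen, Yongmin.** 2001. "On Vertical Mergers and Their Competitive Effects." *RAND Journal of Economics* 32(4): 667–685.

**Fjell, Kenneth, Øystein Foros, and Debashis Pal.** 2010. "Endogenous Average Cost Based Access Pricing." *Review of Industrial Organization* 36(2): 149–162.

**Friedrichs, Kurt O.** 1954. "Symmetric Hyperbolic Linear Differential Equations." *Communications on Pure and Applied Mathematics* 7(2): 345–392.

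**Holmström, Bengt.** 1982. "Moral Hazard in Teams." *Bell Journal of Economics* 13(2): 324–340.

**Joly, Jean-Luc, Guy Métivier, and Jeffrey Rauch.** 2005. "Hyperbolic Domains of Determinacy and Hamilton–Jacobi Equations." *Journal of Hyperbolic Differential Equations* 2(3): 713–744.

**Pearson, Karl.** 1905. "The Problem of the Random Walk." *Nature* 72: 294.

**Scott, Alexander D., and Alan D. Sokal.** 2014. "Complete Monotonicity for Inverse Powers of Some Combinatorially Defined Polynomials." *Acta Mathematica* 213(2): 323–392.

**Shapiro, Carl, and Keith Waehrer.** 2023. "Using and Misusing Microeconomics: Federal Trade Commission v. Qualcomm." In *Antitrust Economics at a Time of Upheaval*, edited by John Kwoka, Tommaso Valletti, and Lawrence J. White. Boston: Competition Policy International.

**Shleifer, Andrei.** 1985. "A Theory of Yardstick Competition." *RAND Journal of Economics* 16(3): 319–327.

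**Swanson, Daniel G., and William J. Baumol.** 2005. "Reasonable and Nondiscriminatory (RAND) Royalties, Standards Selection, and Control of Market Power." *Antitrust Law Journal* 73(1): 1–58.

**Szegő, Gábor.** 1933. "Über gewisse Potenzreihen mit lauter positiven Koeffizienten." *Mathematische Zeitschrift* 37: 674–688.

**Yi, Sang-Seung.** 2026. "Why a Non-Discriminatory Royalty Surcharge Is Not Chip-Neutral: The Error in *FTC v. Qualcomm*." arXiv:2609.18161.

## Appendix: Proofs

*Proof of Proposition 1.* Along the path (Eq 3.1),

$$\frac{dT}{d\ell}=\tau_1-\tau_2=-h_2,\qquad\frac{dq^2}{d\ell}=-\frac{q^2_1}{q^1_1}-1=-(1-D).$$

Both $T$ and $q^2$ vanish at the end of the path. Hence $T(p)=\int h_2\,d\ell$ and $q^2(p)=\int(1-D)\,d\ell$. Dividing gives the result. ■

*Proof of Proposition 2(i).* Let $U$ be the set of positions that have a matching path, and let $\bar U$ be its closure. Let $\phi(x)$ be the Euclidean distance from $x$ to $\bar U$, and let $\mathcal B=\{x:0\le x\le x^\ast\}$.

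*Step 1: admissible directions.* Call a vector $v$ *admissible at $x$* if its coordinates are positive and

$$\sum_j\sqrt{\alpha_j(x)v_j}>\sqrt{\alpha_1(x)v_1}.$$

Call it *weakly admissible* if $v\ge0$ and the weak inequality holds. Admissibility is an open condition in $(x,v)$ and is unaffected by positive scaling of $v$. Every weakly admissible vector is a limit of admissible ones: raise the rivals' coordinates slightly, and then raise the first coordinate by much less.

A short admissible segment starting from $(0,y)$, with all $y_j>0$, is a matching path. Thus $\bar U$ contains the face $x_1=0$, and $\phi=0$ there.

Let $\hat x\in\bar U$, and let $v$ be admissible at $\hat x$. There is $t_0>0$ such that, for all $x\in U$ near $\hat x$ and $0<t\le t_0$, a matching path to $x$ can be extended by a segment to $x+tv$. Taking limits gives $\hat x+tv\in\bar U$.

The function $\phi$ is Lipschitz, so it is differentiable almost everywhere. At a position of differentiability in $\bar U$, its gradient is zero. At one outside $\bar U$, its gradient is $(x-\hat x)/|x-\hat x|$, where $\hat x$ is a nearest point of $\bar U$. Since $\hat x+tv$ is no nearer to $x$ than $\hat x$ is,

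$$v\cdot\nabla\phi(x)\le0\tag{Eq A.1}$$

for every $v$ admissible at $\hat x$. By continuity, the same holds for every $v$ weakly admissible at $\hat x$.

*Step 2: an energy inequality.* Define

$$F=\Big(\frac{R^2}{\alpha_1},\frac{T_2^2}{\alpha_2},\dots,\frac{T_n^2}{\alpha_n}\Big),\qquad\|F\|=\sum_iF_i.$$

By (Eq 2.3), $\partial_1(R^2)/\alpha_1=-2R\tau_1$ and $\partial_j(T_j^2)/\alpha_j=2T_j\tau_j$. Since $R=\sum_jT_j$, these terms add up to $2\sum_jT_jh_j$. The $\alpha_i$ are smooth and positive, so there is a constant $C$ such that, almost everywhere in $\mathcal B$,

$$\operatorname{div}F\le2\sum_jT_jh_j+C\|F\|.$$

For $x\in\mathcal B\setminus\bar U$, let $\hat F$ be $F(x)$ with each $\alpha_i(x)$ replaced by $\alpha_i(\hat x)$. Because $|R|\le\sum_j|T_j|$, the vector $\hat F$ is weakly admissible at $\hat x$. The points $\hat x$ lie in a bounded set, and $|x-\hat x|=\phi(x)$. After enlarging $C$, we therefore have $|F-\hat F|\le C\phi\|F\|$. By (Eq A.1), almost everywhere in $\mathcal B$,

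$$F\cdot\nabla\phi\le C\phi\|F\|.$$

Put $\psi=\phi\,\exp\big(-(2C+1)\sum_ix_i\big)$. The last two displays give

$$\operatorname{div}(\psi F)\le\psi\Big(2\sum_jT_jh_j-\|F\|\Big).$$

Integrate over $\mathcal B$, taking each term $\partial_i(\psi F_i)$ first in $x_i$, as (A4) permits. On the face $x_i=0$, the function $\psi F_i$ vanishes. For $i=1$ this is because $\phi=0$, and for a rival it is by (A3). On the face $x_i=x_i^\ast$, the function is nonnegative. The integral of the divergence is thus nonnegative, and

$$\int_{\mathcal B}\psi\|F\|\le2\int_{\mathcal B}\psi\sum_jT_jh_j.\tag{Eq A.2}$$

*Step 3: conclusion.* Qualcomm is dominant at every position where $\psi>0$, so the right side of (Eq A.2) is at most zero. By continuity, $T=0$ on $\mathcal B\setminus\bar U$.

Suppose $T(x^\ast)\ne0$. Choose $v$ admissible at $x^\ast$, and set $x'=x^\ast-tv$. For small $t>0$, we have $x'\in\mathcal B$ and $T(x')\ne0$, and $v$ is admissible along the segment from $x'$ to $x^\ast$. Hence $x'\in\bar U$. For $x''\in U$ close enough to $x'$, the vector $x^\ast-x''$ is admissible along the segment from $x''$ to $x^\ast$. Appending that segment to a matching path to $x''$ gives a matching path to $x^\ast$, which contradicts dominance. ■

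*Proof of Proposition 2(ii).* Take a matching path to $x^\ast$. By compactness, its inequalities hold with a uniform margin. At each point, the velocities satisfying (Eq 4.1) form a convex set. We may therefore extend the path slightly at both ends, smooth it by convolution, and lower it by a small constant.

The result is a smooth path $\gamma$ on $[0,\bar u]$, with $\bar u>x_1^\ast$, that satisfies the same inequalities and has $\gamma_j(x_1^\ast)<x_j^\ast$. Extend each $\gamma_j$ to a smooth bijection of $\mathbb R$ with positive derivative. Define

$$z_j(x)=\gamma_j^{-1}(x_j)-x_1,\qquad w_j(u)=\gamma_j'(u)\,\frac{\alpha_j(u,\gamma(u))}{\alpha_1(u,\gamma(u))}.$$

Then $z_j(x^\ast)>0$. Also $z_j<0$ when $x_j=0$, because $\gamma_j(0)>0$. By (Eq 4.1), there is $\eta>0$ such that $(\sum_j\sqrt{w_j})^2\ge1+2\eta$ on $[0,\bar u]$.

Work on the box $\mathcal B'=[0,\bar u]\times[0,b]^m$, where $b>\max_jx_j^\ast$. Choose an integer $K\ge3$ with $K(1+2\eta)\ge(K+1)(1+\eta)$. For a constant $\Lambda$ chosen below, put

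$$G=e^{-\Lambda x_1}\prod_j(z_j)_+^K,\qquad S_j=w_j(x_1)\,z_j\,G.$$

The rule $S$ is nonnegative and twice continuously differentiable. It satisfies (A3) and is positive at $x^\ast$. Where some $z_j\le0$, all its equivalent taxes are zero. Where all $z_j>0$,

$$\alpha_1\tau_j=(K+1)\rho_jG,\qquad\rho_j(x)\equiv\frac{w_j(x_1)\,\alpha_1(x)}{\alpha_j(x)\,\gamma_j'(x_1+z_j)},$$

and

$$\alpha_1\tau_1=G\Big[\sum_jw_j+K\Big(\sum_jw_jz_j\Big)\Big(\sum_j\frac1{z_j}\Big)+\sum_j(\Lambda w_j-w_j')z_j\Big].$$

The Cauchy–Schwarz inequality then gives

$$\alpha_1\tau_1\ge G\Big[K(1+2\eta)+\sum_j(\Lambda w_j-w_j')z_j\Big].\tag{Eq A.3}$$

Each $\rho_j$ is continuous on $\mathcal B'$ and equals one where $z=0$. Choose $\delta>0$ so that every $\rho_j\le1+\eta$ whenever $\max_j|z_j|\le\delta$. Let $M$ bound all the $\rho_j$ on $\mathcal B'$. Choose $\Lambda$ so that $(\Lambda w_j-w_j')\delta\ge(K+1)M$ on $[0,\bar u]$ for every $j$.

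If $\max_jz_j\le\delta$, the first term in the bracket of (Eq A.3) is at least $(K+1)\rho_j$ for every $j$. Otherwise the second term is. Both terms are nonnegative, so $\tau_j\le\tau_1$ throughout $\mathcal B'$.

Finally, let $\chi\ge0$ be smooth, nonincreasing in each coordinate, positive at $x^\ast$, and zero near and beyond the upper faces of $\mathcal B'$. Set $T_j=\chi S_j$ on $\mathcal B'$ and $T_j=0$ elsewhere. Rival $j$'s equivalent tax under $T$ is $\chi\tau_j+S_j\partial_j\chi/\alpha_j\le\chi\tau_j$. Qualcomm's is $\chi\tau_1-(\sum_jS_j)\partial_1\chi/\alpha_1\ge\chi\tau_1$. Hence $T$ has all the required properties. ■

*Proof of Corollary 1.* If a matching path exists, integrating (Eq 4.1) and applying Cauchy–Schwarz gives

$$q_1<\sum_j\int_0^{q_1}\sqrt{\gamma_j'}\,du\le\sqrt{q_1}\sum_j\sqrt{q_j}.$$

Conversely, if $\sqrt{q_1}<\sum_j\sqrt{q_j}$, the segment from $(0,\varepsilon q_2,\dots,\varepsilon q_n)$ to $q$ is a matching path for small $\varepsilon>0$. The statement about shares follows from $(\sum_j\sqrt{q_j})^2\le m\sum_jq_j$. ■

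*Proof of Corollary 2.* Put $N=1+\sum_jx_j$ and $H=N+x_1$. Then $\alpha_i=(H-x_i)/H^2$, $1-D=1/N$, and $1-\sigma=(N-1)/(H-1)$.

Along a matching path, (Eq 4.1) and Cauchy–Schwarz imply

$$(mH+1-N)\,N'>N.\tag{Eq A.4}$$

On a path with equal rivals, (Eq A.4) is equivalent to (Eq 4.1). Define $\Phi=(mH+1)/N^m$. Along any path parametrized by $u=x_1$,

$$\Phi'=\frac{m\,[N-(mH+1-N)N']}{N^{m+1}},$$

so (Eq A.4) says that $\Phi'<0$. At $u=0$ we have $H=N>1$, and hence $\Phi<m+1$. Qualcomm is therefore dominant wherever $\Phi\ge m+1$. That inequality is equivalent to $m(H-1)\ge(m+1)(N^m-1)$, and dividing by $N-1$ gives the stated condition.

Now suppose the rivals are equal at $x$ and $\Phi(x)<m+1$. Choose $\varepsilon>0$ with $\Phi(x)+\varepsilon x_1<m+1$. As a function of $(u,N)$, the expression $\Phi+\varepsilon u$ has a positive derivative in $u$ and a negative derivative in $N$. Follow its level curve backward from $x$, keeping the rivals equal. The curve cannot reach $N=1$ while $u\ge0$, since $\Phi\ge m+1$ there. It therefore reaches $u=0$ with $N>1$. Along it $N'>0$ and $\Phi'=-\varepsilon$, so it is a matching path. ■

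*Proof of Proposition 3.* Nonnegativity, (A3), and the identity $\partial_jT_j=\tau$ almost everywhere are immediate from (Eq 5.1). The substance of the proof is the formula for $R$.

Let $g(v)=\int_0^vf$. Define a vector field on the plane by

$$V(\zeta)=\frac{g(|\zeta|^2-q_1)}{2|\zeta|^2}\,\zeta,\qquad V(0)=0.$$

It is locally Lipschitz in $\zeta$ and jointly continuous in $(\zeta,q_1)$ for $q_1\ge0$. Direct differentiation gives $\operatorname{div}V=f(|\zeta|^2-q_1)$ almost everywhere.

Write $Z=\zeta_j+W$, where $\zeta_j$ is step $j$ and $W$ is the sum of the other steps. Integrating over the squared length of step $j$, while averaging over its direction, is the same as integrating over a disk and dividing by $\pi$. The divergence theorem gives

$$T_j=\frac1\pi\,\mathbb E\int_{|\zeta|\le\sqrt{q_j}}\operatorname{div}V(W+\zeta)\,d\zeta=2\,\mathbb E\big[\zeta_j\cdot V(Z)\big].$$

This shows that $T_j$ is continuous. Summing over $j$,

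$$R=2\,\mathbb E\big[Z\cdot V(Z)\big]=\mathbb E\,g\big(|Z|^2-q_1\big)=\int_{q_1}^\infty\tau(u,y)\,du.$$

Thus $-\partial_1R=\tau$ almost everywhere, and the rule is neutral. Since $\tau$ is locally bounded, (A4) holds.

The largest value in the support of $|Z|$ is $\sum_j\sqrt{q_j}$, which gives the condition for $R>0$. The last claim of the proposition follows from Proposition 2(i) and Corollary 1.

For footnote 2, note that $f$ is twice continuously differentiable when $k\ge3$. Then $\partial_1\tau=-\mathbb Ef'(|Z|^2-q_1)$. By the divergence theorem, $\partial_j\tau$ is one-quarter of the expected average of the Laplacian of $f(|\cdot|^2-q_1)$ over the disk of radius $\sqrt{q_j}$ about $W$. Both derivatives are bounded on bounded sets. ■

*Proof of Proposition 4.* (i) The difference of two such rules with the same $R(0,\cdot)$ is a neutral rule with $R(0,\cdot)=0$. For this difference, the field $(R^2,T_2^2,\dots,T_n^2)$ has divergence $2\sum_jT_jh_j=0$. Its flux through each lower face of a box $[0,q]$ is zero. Its fluxes through the upper faces are nonnegative, so they are all zero. By continuity, $T_j(q)=0$ for every $j$.

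(ii) For functions of the rivals' sales, write

$$(\beta\star\omega)(y)=\int_{0\le z\le y}\beta(y-z)\,\omega(z)\,dz,$$

holding $q_1$ fixed. If $T$ is a neutral rule and $\beta$ is continuous, then $\beta\star T$ is again a neutral rule satisfying (A3) and (A4). Indeed, $\partial_1(\beta\star R)=\beta\star\partial_1R$, and (A3) gives $\partial_j(\beta\star T_j)=\beta\star\partial_jT_j$.

Let $T^W$ be the random-walk rule with $k=0$ and $s=1$, and let $R^W$ be its total. Write $R_0=R(0,\cdot)$. Since $R^W(0,\cdot)=Y$, the neutral rules $Y\star T$ and $R_0\star T^W$ have the same total at $q_1=0$. By part (i) they coincide. Because $R^W\ge0$,

$$Y\star R=R_0\star R^W\le s\,Y\star R^W.\tag{Eq A.5}$$

It remains to bound $R^W$. View $Z$ as a complex number and expand $Z^r$ by the multinomial theorem. Distinct monomials in the random directions are orthogonal, so

$$\mathbb E|Z|^{2r}=\sum_{|\kappa|=r}\Big(\frac{r!}{\kappa!}\Big)^2y^\kappa\le r!\,Y^r.$$

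Hence $\mathbb Ee^{t|Z|^2}\le1/(1-tY)$ for $0<t<1/Y$. Apply the inequality $v_+\le e^{tv-1}/t$ with $tY=a/(1+a)$. For $a\ge1$ this gives

$$\frac{R^W(q_1,y)}{Y(y)}\le\frac{(1+a)^2}{a}\,e^{-1-a^2/(1+a)}\le(a+3)e^{-a}.$$

For $a<1$ the final bound also holds, since $R^W\le Y$ and $(a+3)e^{-a}>1$.

The function $(a+3)e^{-a}$ is decreasing. Therefore $R^W(q_1,z)\le(a+3)e^{-a}\,Y(z)$ for all $z\le y$. Substituting this into (Eq A.5) proves the claim. ■

*Proof of Proposition 5.* By (Eq 2.3), $h=\partial_1R+\frac1m\sum_j\partial_jT_j$. Integrating by parts in $q_1$,

$$\int_\Omega(L-q_1)\,\partial_1R\,dq=\int_\Omega R\,dq-\int_{mY<L}(L-mY)\,R(mY,y)\,dy.$$

For rival $j$, integrate first in $q_j$, from zero to the face $q_1=mY$. The lower endpoint contributes nothing, by (A3). On that face, changing variables from $q_1$ to $q_j$ contributes a factor $m$. Thus

$$\frac1m\int_\Omega(L-q_1)\,\partial_jT_j\,dq=\int_{mY<L}(L-mY)\,T_j(mY,y)\,dy.$$

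When these equations are added, the boundary terms cancel, because $R=\sum_jT_j$. Hence

$$\int_\Omega(L-q_1)\,h\,dq=\int_\Omega R\,dq.$$

The rule $T_j=q_j$ has $h=1$ and $R=Y$, so the same identity gives $\int_\Omega(L-q_1)\,dq=\int_\Omega Y\,dq$. Dividing one identity by the other completes the proof. ■
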